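# Sharp decay laws for the boundary feedback control of waves in Gaussian random media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast boundary feedback damps a one-dimensional elastic system without source term in a random medium. Density and stiffness are smooth functions of a Gaussian Matérn field of smoothness $\nu$, and the impedance is strictly monotone in the field. For saturating material laws, uniformly dissipative feedback and $\nu\ge 1/2$, the mean energy decays like $\exp(-\Theta((\log t)^{2\nu+1}))$. This holds for every nonzero deterministic $C^2$ initial state that vanishes at the boundary. No boundary control with an almost sure polynomial energy bound improves the exponent, even if it knows the realization. Individual realizations decay exponentially if $\nu>1/2$. For $\nu=1/2$, the worst-case decay of compatible $H^1$ data is almost surely $\exp(-(1+o(1))(\log t)^2/\langle q\rangle)$, where $\langle q\rangle$ is the quadratic variation of half the log-impedance. For $\nu<1/2$, it has the exact order $(\log t)^{-1/(1-2\nu)}$.

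## 1. Introduction

Dissipative boundary conditions are the standard way to stabilize a one-dimensional hyperbolic system. For smooth coefficients and moderate coupling, weighted energy functionals show that they give exponential decay [1].

Material parameters are rarely known exactly. Bambach, Gerster, Herty and Imran [2] therefore describe them by random fields, in particular by Gaussian fields with Matérn covariance, and ask for a feedback that makes the mean squared deviation decay as fast as possible. They give conditions for exponential decay of each fixed stochastic Galerkin truncation. Later work treats discrete Lyapunov functions with random data [3], Markov jump parameters [4] and a Bayesian choice of feedback gains [5].

Two questions remain open in [2]. The first is the decay rate of the mean square for the random system itself, without truncation. The second concerns rough coefficients. As noted in [2, Sec. 5.2], the exponential covariance kernel produces realizations that are not Lipschitz continuous, so the deterministic stability theory does not apply to them.

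Deterministic results on rough coefficients do not answer these questions. Exponential decay or observability is known for coefficients of bounded variation [6] and in the Zygmund class [7], and observability can fail for specially constructed Hölder coefficients [8]. In the physics of disordered media, rare long-lived states are known to produce log-normal tails [9, 10], and Bragg mirrors have been identified as optimal fluctuations [11]. Rigorous results are available for long samples and weak-disorder scaling limits [12–15].

This paper answers both questions for the elastic part of the model in [2], on a fixed interval and at any fixed disorder strength. Let $\nu$ be the Matérn smoothness, and let $d(t)$ be the largest energy norm at time $t$ among compatible initial states of unit graph norm, which is equivalent to the $H^1$ norm. For a strictly monotone impedance law and strictly dissipative feedback we prove the following.

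| smoothness | $d(t)$, almost surely | $\mathbb E[d(t)^2]$, for saturating laws |
|---|---|---|
| $\nu>1/2$ | exponential decay | $\exp(-\Theta((\log t)^{2\nu+1}))$ |
| $\nu=1/2$ | $\exp(-(1+o(1))(\log t)^2/\langle q\rangle)$ | $\exp(-\Theta((\log t)^{2}))$ |
| $\nu<1/2$ | $\Theta((\log t)^{-1/(1-2\nu)})$ | $\Theta((\log t)^{-2/(1-2\nu)})$ |

Thus the mean square never decays exponentially, even when every realization does. The lower bounds also hold for arbitrary boundary controls of bounded energy, so static feedback is optimal in this class at the precision shown. To our knowledge, these sharp decay laws are new.

The proofs use several known ideas: Prüfer variables [13], perturbed test functions [14, 16], the passage from resolvent bounds to decay [17–19], and a truncated second moment argument as in [20]. Trapping between periodic layers appears in [8, 11]. The main difficulty is that one field, in general non-Markovian, determines both the reflections and the phase of the wave, and that all frequencies must be estimated in the same realization.

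Section 2 reduces the problem to transfer matrices and derives a martingale representation for them. Section 3 proves the mean square law for $\nu\ge1/2$. Rough media are treated in Section 4, and Section 5 applies the results to an elastic bar.

## 2. Boundary value problems in random media

Velocity $v$ and stress $\sigma$ satisfy
$$
\rho(x)\,\partial_t v=\partial_x\sigma,\qquad \partial_t\sigma=E(x)\,\partial_x v,\qquad x\in(0,L), \tag{1}
$$
with continuous $\rho,E>0$. For $y=(v,\sigma)$ we write $\mathcal Ay=(\sigma'/\rho,\,Ev')$ and use the energy norm $\|y\|^2=\int_0^L(\rho|v|^2+|\sigma|^2/E)\,dx$. Put
$$
q=\tfrac14\log(\rho E),\qquad n=\sqrt{\rho/E}.
$$
Then $e^{2q}$ is the impedance and $\pm1/n$ are the characteristic speeds. The **Riemann coordinates** and their boundary values are
$$
\mathcal R^\pm=\frac{e^{-q}\sigma\mp e^{q}v}{\sqrt2},\qquad
y_{\rm in}=\begin{pmatrix}\mathcal R^+(0)\\ \mathcal R^-(L)\end{pmatrix},\qquad
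y_{\rm out}=\begin{pmatrix}\mathcal R^+(L)\\ \mathcal R^-(0)\end{pmatrix}.
$$
Let $|y|_\partial^2=|y_{\rm in}|^2+|y_{\rm out}|^2$. For $y,w\in H^1$, integration by parts gives
$$
\langle\mathcal Ay,w\rangle+\langle y,\mathcal Aw\rangle=y_{\rm in}\cdot\overline{w_{\rm in}}-y_{\rm out}\cdot\overline{w_{\rm out}}. \tag{2}
$$

A **boundary control** prescribes $y_{\rm in}=u\in L^2_{\rm loc}$. Solutions with $L^2$ data are defined by density, using
$$
\|y(t)\|^2+\|y_{\rm out}\|_{L^2(0,t)}^2=\|y_0\|^2+\|u\|_{L^2(0,t)}^2. \tag{3}
$$

A **strictly dissipative feedback** is $y_{\rm in}=By_{\rm out}$ with spectral norm $\|B\|\le B_0<1$. The real matrix $B$ may be random, while $B_0$ is deterministic in all mean square statements. Let $A$ be the restriction of $\mathcal A$ to the $H^1$ functions that satisfy this condition.

If $Ay=zy$ with $\operatorname{Re}z\ge0$, then (2) gives $|y|_\partial=0$, hence $y=0$. By the Fredholm alternative, the closed right half-plane lies in the resolvent set. So $A$ generates a contraction semigroup $S(t)$. We set
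$$
R(\omega)=(i\omega-A)^{-1},\qquad R^*(\Omega)=\sup_{|\omega|\le\Omega}\|R(\omega)\|.
$$
For $y=R(\omega)f$, identity (2) yields
$$
|y|_\partial^2\le C\|f\|\,\|y\|. \tag{4}
$$

With suprema over $y_0\in D(A)$ satisfying $\|y_0\|+\|Ay_0\|\le1$, define
$$
d(t)=\sup_{y_0}\|S(t)y_0\|,\qquad
d_\Lambda(t)=\sup_{y_0}\,\inf\big\{\|y(t)\|:\ \|u\|_{L^2(0,t)}\le\Lambda\|y_0\|\big\}.
$$
The second quantity describes the best control with energy budget $\Lambda$, chosen with full knowledge of the medium. We always take $\Lambda\ge(1-B_0^2)^{-1/2}$. By (3), the feedback then respects this budget, so $d_\Lambda\le d$.

### 2.1 Representation of the medium

Let $W$ be a two-sided Brownian motion and $\nu,\kappa,\gamma>0$. Define
$$
g(x)=\int_{-\infty}^x k(x-s)\,dW(s),\qquad k(s)=\frac{\gamma\, s^{\nu-1/2}e^{-\kappa s}}{\Gamma(\nu+1/2)}.
$$
Since
$$
\hat k(\xi):=\int_0^\infty e^{i\xi s}k(s)\,ds=\gamma(\kappa-i\xi)^{-\nu-1/2},
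$$
this is the general centered **Matérn field** of smoothness $\nu$. Its paths are $\alpha$-Hölder for $\alpha<\min(\nu,1)$. Its Cameron–Martin space is $H^{\nu+1/2}(\mathbb R)$, with an equivalent norm.

The medium is given by $q=Q(g)$ and $n=N(g)$. We use two assumptions.

* **(M) Monotone law.** $Q$ and $N$ are smooth, $N>0$, and $Q'$ has no zeros.
* **(S) Saturating law.** In addition, $Q$, $N$, $1/N$ and all derivatives of $Q$ and $N$ are bounded, and $|Q'(z)|\le C/(1+z^2)$.

On each compact interval, a law satisfying (M) agrees with one satisfying (S). Since $g$ is bounded on $[0,L]$, almost sure statements extend from (S) to (M). *All proofs therefore assume (S).* Unless stated otherwise, $c,C>0$ are deterministic and independent of time and frequency.

We use three standard facts. In the first two, $G$ is a centered Gaussian vector in a separable Banach space with Cameron–Martin norm $|\cdot|_{\rm CM}$; see [21].

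* **(G1)** If $\mathbb P(G\in\mathcal G)\ge1/2$, then with probability at least $1-e^{-s^2/2}$ one has $G=\zeta+h$ with $\zeta\in\mathcal G$ and $|h|_{\rm CM}\le s$. In a Hilbert space, $\|h\|^2\le\|{\rm Cov}\,G\|\,|h|_{\rm CM}^2$.
* **(G2)** $\mathbb P(\|G-h\|\le\varepsilon)\ge e^{-|h|_{\rm CM}^2/2}\,\mathbb P(\|G\|\le\varepsilon)>0$ for every $\varepsilon>0$ and every $h$ in the Cameron–Martin space.
* **(G3)** A continuous martingale with $M_0=0$ and $\langle M\rangle\le V$ satisfies $\mathbb P(\sup|M|>a)\le2e^{-a^2/(2V)}$.

### 2.2 Transfer matrix formulation

For $\psi=(X,-iP)$, the equation $\mathcal A\psi=i\omega\psi$ reads
$$
X'=\omega P/E,\qquad P'=-\omega\rho X. \tag{5}
$$
Let $T_\omega(x',x)$ be its propagator from $x$ to $x'$. It is entire in $\omega$, has determinant one, and satisfies
$$
1\le\|T_\omega(x',x)\|=\|T_\omega(x,x')\|\le e^{C|\omega||x'-x|}. \tag{6}
$$
Its norm is even in $\omega$. Define
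$$
K(\omega)=\max_{0\le x_1\le x_2\le x_3\le L}\|T_\omega(x_2,x_1)\|\,\|T_\omega(x_3,x_2)\|,\qquad K^*(\Omega)=\sup_{|\omega|\le\Omega}K(\omega).
$$

**Lemma 1.** *We have $\|R(\omega)\|\le CK(\omega)$ and $\|S(t)\|\le Ce^{-ct/K^*(\infty)}$. For $t,\Omega\ge1$,*
$$
d(t)\le \frac C\Omega+C\,\Omega K^*(\Omega)\exp\Big(-c\sqrt{t/K^*(\Omega)}\Big). \tag{7}
$$

*Proof.* Let $y=R(\omega)f$. At each $x$, one of $\|T_\omega(x,0)\|$ and $\|T_\omega(x,L)\|$ is at most $K(\omega)^{1/2}$. Variation of constants from that endpoint gives
$$
|y(x)|\le CK(\omega)^{1/2}|y|_\partial+CK(\omega)\|f\|.
$$
Together with (4), this proves the resolvent bound. The second claim follows from [19, Th. 1.3], which states that a Hilbert space contraction semigroup satisfies $\|S(t)\|\le\exp(\pi/2-t/R^*(\infty))$.

For (7) we follow the approach of [18]. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $|\chi^{(j)}|\le C^{j+1}j!^2$. Let $\|y_0\|+\|Ay_0\|\le1$, and extend $F(t)=S(t)y_0$ by zero to $t<0$. Then $\|F(t)-F(t-s)\|\le|s|$ for $t\ge1$ and all $s$. Hence $F(t)$ is within $C/\Omega$ of its mollification
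$$
\frac1{2\pi}\int e^{i\omega t}\chi(\omega/\Omega)R(\omega)y_0\,d\omega .
$$
This formula is obtained by first multiplying $F$ by $e^{-\varepsilon t}$ and letting $\varepsilon\to0$. Since $\|R^{(j)}\|\le j!\,\|R\|^{j+1}$, integrating by parts $j$ times bounds the integral by $C\Omega K^*(CK^*j^2/t)^j$. Choose $j=\lfloor\sqrt{t/(eCK^*)}\rfloor$. ∎

**Lemma 2.**

(a) *Let $\psi\in H^1$, $\omega\in\mathbb R$ and $f=(i\omega-\mathcal A)\psi$. Every controlled solution satisfies*
$$
\|y(t)\|\,\|\psi\|\ge|\langle y_0,\psi\rangle|-\big(\|y_0\|+\|u\|_{L^2(0,t)}\big)\big(t\|f\|+2\sqrt t\,|\psi|_\partial\big).
$$

(b) *There is $C_\Lambda$ such that $R^*(\Omega)\ge C_\Lambda t$, with $t,\Omega\ge1$, implies $d_\Lambda(t)\ge1/(6\Omega)$. If $R^*(\infty)=\infty$, then $\|S(t)\|=1$ for all $t$.*

(c) *If $\mathcal A\psi=i\omega\psi$ and $\psi\ne0$, then $\|R(\omega)\|\ge c\|\psi\|^2/|\psi|_\partial^2$.*

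*Proof.* For (a), differentiate $\langle y(t),e^{i\omega t}\psi\rangle$ and use (2) and (3).

For (b), choose $|\omega|\le\Omega$ and $\psi\in D(A)$ with $\|\psi\|=1$ and $\|f\|\le2/R^*(\Omega)$. By (4), $|\psi|_\partial^2\le C\|f\|$. For $y_0=\psi$ and large $C_\Lambda$, part (a) gives $\|y(t)\|\ge1/2$, while $\|\psi\|+\|A\psi\|\le3\Omega$. Letting $\|f\|\to0$ proves the second assertion.

For (c), put $y=R(\omega)\psi$. Then (2) and (4) give $\|\psi\|^2\le|y|_\partial|\psi|_\partial\le C\|R(\omega)\|^{1/2}\|\psi\|\,|\psi|_\partial$. ∎

The next lemma replaces a frequency interval by finitely many deterministic points. The argument is classical [22].

**Lemma 3.** *Let $\Omega\ge1$ and $C_0>0$. There is a set $\mathcal N\subset[\Omega/2,\Omega]$ of at most $C\Omega$ points, with $C$ depending only on $C_0$, such that every entire matrix function with $\|F(\omega)\|\le e^{C_0|\omega|}$ satisfies*
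$$
\max_{[\Omega/2,\Omega]}\|F\|\le2\max_{\mathcal N}\|F\|+3.
$$

*Proof.* By Cauchy's estimate on the circle of radius $2\Omega$, a Taylor polynomial of degree $j=\lceil C\Omega\rceil$ approximates $F$ within $1$ on $|\omega|\le\Omega$. Substitute $\omega=\Omega(3+\cos s)/4$. Bernstein's inequality bounds the resulting trigonometric polynomial by twice its maximum on a grid of mesh $1/j$. ∎

### 2.3 Martingale formulation

Let $\bar q\in C^1$ take values in the range of $Q$. For a real solution of (5), define **Prüfer variables** by $e^{\bar q}X=r\sin(\varphi/2)$ and $e^{-\bar q}P=r\cos(\varphi/2)$. Direct differentiation gives
$$
\begin{aligned}
(\log r)'&=\operatorname{Re}(\beta e^{i\varphi}),\qquad \beta=-\bar q'+i\omega n\sinh\big(2(q-\bar q)\big),\\
\varphi'&=2\omega n\cosh\big(2(q-\bar q)\big)-2\operatorname{Im}(\beta e^{i\varphi}).
\end{aligned} \tag{8}
$$
Up to a bounded error, $\log\|T_\omega(x',x)\|$ is the larger of the two values of $\log r(x')$ obtained from $r(x)=1$ and $\varphi(x)\in\{0,\pi\}$.

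Fix $\omega\ge1$ and put $\nu_0=\min(\nu,1/2)$. We smooth the field causally on the scale of a wavelength:
$$
\bar g(x)=\omega\int_0^\infty e^{-\omega s}g(x-s)\,ds,\qquad \eta=g-\bar g,\qquad \bar q=Q(\bar g).
$$
Then $\bar g'=\omega\eta$, and $r,\varphi$ are adapted to the filtration of the increments of $W$. The process $\eta$ is a moving average whose kernel $k_\eta$ has the transform
$$
\hat k_\eta(\xi)=\frac{-i\xi\,\hat k(\xi)}{\omega-i\xi}.
$$

Choose $0<n_0<n_1$ such that $[n_0,n_1]$ contains the range of $N$. For $m\in[n_0,n_1]$ define the **corrector**
$$
Y(x,m)=\int_{-\infty}^xG(x-s,m)\,dW(s),\qquad G(s,m)=\omega\int_0^\infty e^{2i\omega mu}k_\eta(s+u)\,du .
$$
Since $\partial_sG=-\omega(k_\eta+2imG)$, we have for fixed $m$
$$
dY=-\omega(\eta+2imY)\,dx+\omega\hat k_\eta(2\omega m)\,dW. \tag{9}
$$
Moreover,
$$
\hat G(\xi,m)=\omega\,\frac{\hat k_\eta(\xi)-\hat k_\eta(2\omega m)}{i(\xi-2\omega m)},\qquad
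|\hat k_\eta|+\sum_{j\le3}|\partial_m^j\hat G|\le C(\omega+|\xi|)^{-\nu_0-1/2}.
$$
The bound on $\hat k_\eta$ is immediate. For $\xi\in[n_0\omega,4n_1\omega]$, the bound on $\hat G$ follows from $|\hat k_\eta^{(j)}|\le C_j\omega^{-\nu_0-1/2-j}$ on that interval. For other $\xi$, it follows from $|\xi-2\omega m|\ge c(\omega+|\xi|)$.

Consider the stationary Gaussian process $Z(x)=(\eta(x),Y(x,\cdot))$ with values in $\mathcal H=\mathbb R\times H^3((n_0,n_1);\mathbb C)$. By Plancherel's theorem:

* **(Z1)** $\mathbb E|Z(x)|^2\le C\omega^{-2\nu_0}$.
* **(Z2)** The covariance operator of $Z$ on $L^2((0,L);\mathcal H)$ has norm at most $C\omega^{-2\nu_0-1}$.
* **(Z3)** Each covariance function between $\eta$, $\partial_m^jY(\cdot,m)$ with $j\le2$, and their conjugates has squared $L^2(\mathbb R)$ norm at most $C\omega^{-4\nu_0-1}$.

Now put $b=Q'\,(2iN-1)$ and
$$
m(x)=N(\bar g(x)),\qquad \xi(x)=2\omega m(x),\qquad U=b(\bar g)\,e^{i\varphi}\,Y(x,m(x)).
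$$
The function $Y(x,m)-\omega\hat k_\eta(2\omega m)W(x)$ is jointly $C^1$, and $m(x)$ is $C^1$. So no Itô correction arises when $U$ is differentiated. Using (8), (9) and the identity $b(\bar g)\,\omega\hat k_\eta(\xi)=i\xi\hat k(\xi)Q'(\bar g)$, we obtain
$$
d(\log r+\operatorname{Re}U)=dM+\omega D\,dx,\qquad dM=\operatorname{Re}\big(i\xi\hat k(\xi)Q'(\bar g)e^{i\varphi}\big)\,dW, \tag{10}
$$
where
$$
D=\operatorname{Re}\Big\{e^{i\varphi}\Big[\frac\beta\omega-b\eta+\eta\,(b'Y+bN'\partial_mY)+i\Big(\frac{\varphi'}\omega-2m\Big)bY\Big]\Big\}.
$$
Here $b,b',N'$ are evaluated at $\bar g$. Taylor's formula gives, with a bounded Lipschitz function $b_2$ of $\bar g$,
$$
\begin{aligned}
\beta/\omega&=b\eta+b_2\eta^2+O\big(\eta^2\min(1,|\eta|)\big),\\
\varphi'/\omega-2m&=2\eta\big(N'-\operatorname{Im}(be^{i\varphi})\big)+O\big(|\eta|\min(1,|\eta|)\big).
\end{aligned} \tag{11}
$$
Thus the terms linear in $\eta$ have cancelled, and
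$$
|U|\le C|Z|,\qquad |D|\le C|Z|^2,\qquad \langle M\rangle\le C\omega^{1-2\nu}. \tag{12}
$$

**Lemma 4.** *For $\Omega\ge2$ and $a\ge1$,*
$$
\mathbb P\Big(\max_{[\Omega/2,\Omega]}\log K>C\Omega^{1-2\nu_0}+Ca\Big)\le C\Omega^3\Big(e^{-ca^2\Omega^{2\nu-1}}+e^{-ca\Omega^{2\nu_0}}\Big).
$$

*Proof.* Fix $\omega\in[\Omega/2,\Omega]$ and $x<x'$, and integrate (10). By (G3), the martingale exceeds $a$ with probability at most $2e^{-ca^2\omega^{2\nu-1}}$. By (G1), (Z1) and (Z2),
$$
|Z(x)|+|Z(x')|+\omega\|Z\|_{L^2}^2\le C\omega^{1-2\nu_0}+Ca
$$
outside an event of probability $Ce^{-ca\omega^{2\nu_0}}$. By (12), this bounds $\log\|T_\omega(x',x)\|$.

By (6), it suffices to take $x,x'$ in a grid of mesh $1/\Omega$. By Lemma 3, it suffices to take $\omega\in\mathcal N$. A union bound over these $C\Omega^3$ choices proves the claim. ∎

## 3. Mean square stability analysis

**Theorem 1.** *Assume (S), $\nu\ge1/2$ and $\|B\|\le B_0<1$. Let $y_0\in C^2([0,L];\mathbb R^2)$ be deterministic and nonzero, with $y_0(0)=y_0(L)=0$. Then, for all large $t$,*
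$$
\exp\big(-C(\log t)^{2\nu+1}\big)\le\mathbb E\|S(t)y_0\|^2\le\exp\big(-c(\log t)^{2\nu+1}\big). \tag{13}
$$
*Moreover:*

(i) *The upper bound holds for $\mathbb E[d(t)^2]$. If $\nu>1/2$, it also holds for $\mathbb E\|S(t)\|^2$.*

(ii) *For every $\nu>0$ and $p\ge0$, the lower bound holds for $\mathbb E\|y(t)\|^2$ under any random control that satisfies $\|u\|_{L^2(0,t)}\le(2+t)^p$ almost surely for all $t$. The constant $C$ may depend on $p$ and $y_0$.*

Estimate (13) follows from (i) and (ii). Indeed, $y_0$ has bounded graph norm, and the feedback control has bounded energy.

### 3.1 Upper bound

*Proof of (i) for $\nu=1/2$.* By (6), frequencies below $a$ contribute at most $Ca$ to $\log K^*$. Summing Lemma 4 over dyadic intervals between $a$ and $2\Omega$ gives
$$
\mathbb P(\log K^*(\Omega)>Ca)\le C\Omega^3e^{-ca^2}.
$$
Choose $Ca=\frac12\log t$ and $\log\Omega=c_1(\log t)^2$ with small $c_1$. Use (7) when $K^*(\Omega)\le\sqrt t$, and $d(t)\le1$ otherwise. ∎

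*Proof of (i) for $\nu>1/2$.* We show that
$$
\mathbb P\big(\log K^*(\infty)>Ca\big)\le C\exp(-ca^{2\nu+1}),\qquad a\ge1. \tag{14}
$$
This suffices, since Lemma 1 gives $\mathbb E\|S(t)\|^2\le\mathbb P(K^*(\infty)>\sqrt t)+Ce^{-c\sqrt t}$.

For frequencies $\omega\ge a^{2\nu}$, sum Lemma 4 over $\Omega=2^ja^{2\nu}$, $j\ge1$. Both $a^2\Omega^{2\nu-1}$ and $a\Omega$ are at least $a^{2\nu+1}$, and both are at least a positive power of $\Omega$. The sum is therefore bounded as in (14).

It remains to treat $0\le\omega\le a^{2\nu}$. Put $\alpha=1-1/(2\nu)$, so that $0<\alpha<\min(\nu,1)$. By (G1), outside an event of probability $\exp(-a^{2\nu+1}/2)$ we can write on $[0,L]$
$$
g=g_0+h,\qquad \|g_0\|_{C^\alpha}\le C,\qquad \|h\|_{H^{\nu+1/2}}\le Ca^{\nu+1/2}.
$$
Mollifying $g_0$ on the scale $a^{-2\nu}$ gives $g_1$ with
$$
|g_1|\le C,\qquad |g_1'|\le Ca,\qquad |g_0-g_1|\le Ca^{1-2\nu}.
$$
Apply (8) with $\bar q=Q(g_1+h)$. By the decay of $Q'$,
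$$
\log K(\omega)\le C+2\int_0^L|\beta|\,dx\le Ca+C\int_0^L\frac{|h'|}{1+h^2}\,dx .
$$

Divide $[0,L]$ into $\lceil a\rceil$ equal cells $I_j$. The standard polynomial approximation estimate in fractional Sobolev spaces [23] gives polynomials $p_j$ of degree at most $\lceil\nu\rceil+1$ with
$$
\Big(\sum_j\|h'-p_j'\|_{L^2(I_j)}^2\Big)^{1/2}\le Ca^{-(\nu-1/2)}\|h\|_{H^{\nu+1/2}}\le Ca.
$$
Choose $p_j=h$ at the left endpoint of $I_j$, and put $e_j=\int_{I_j}|h'-p_j'|$. Then $\sum_je_j\le Ca$ and $|h-p_j|\le e_j$ on $I_j$. Each $p_j$ has a bounded number of monotone pieces, so
$$
\int_{I_j}\frac{|h'|}{1+h^2}\le e_j+\int_{I_j}\frac{|p_j'|}{1+(|p_j|-e_j)_+^2}\le C(1+e_j).
$$
Summing over $j$ gives $\log K(\omega)\le Ca$, which proves (14). ∎

### 3.2 Lower bound

We construct a resonator that traps a wave and is excited by the given initial state. In the next lemma, the medium on $\mathbb R$ is obtained by inserting a deterministic profile in place of $g$. We write $\rho(z)$ and $E(z)$ for the material parameters at field value $z$.

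**Lemma 5.** *Suppose that $z\mapsto E(z)$ is not constant. There are $\varepsilon,c,C>0$ and a smooth profile $h$, bounded together with all its derivatives, with the following property. For each measurable profile $\tilde h$ with $\|\tilde h-h\|_\infty\le\varepsilon$, equation (5) on $\mathbb R$ has a real solution $(\tilde X,\tilde P)$ at some frequency $\tilde\omega\in[1/2,2]$ such that*
$$
|\tilde X(s)|+|\tilde P(s)|\le Ce^{-c|s|},\qquad \Big|\int_{\mathbb R}\tilde P\,ds\Big|\ge c.
$$

*Proof. Step 1: the profile.* Take $\omega=1$ and use the coordinates $(e^{Q(0)}X,e^{-Q(0)}P)$. Call an interval on which $h=0$ a gap. Across a gap the propagator is a rotation, and any angle can be obtained by choosing the length.

A quarter-wave layer with constant value $z\ne0$ has a non-orthogonal propagator, since $Q(z)\ne Q(0)$. The same holds for a smooth, compactly supported approximation of this layer. By polar decomposition, appending a suitable gap gives a cell whose propagator is positive definite, has determinant one, and differs from the identity.

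Repeat this cell on $(-\infty,0]$, and take the solution in its expanding eigendirection. It decays exponentially at $-\infty$. Append a final gap that rotates the solution into the contracting eigendirection, and repeat the cell to the right. This gives an exponentially decaying solution $\Psi=(X,P)$.

Since $X'=P/E$, we have
$$
\int P=\int\big(1-E(0)/E(h)\big)P=I_-+I_+,
$$
where $I_-$ and $I_+$ are the contributions from the left and right of the final gap. Gaps contribute nothing.

We may assume $I_-\ne0$. Otherwise, before choosing the final gap, insert a gap ending at a point where $P\neq0$, followed by a short smooth bump that approximates a constant $z$ with $E(z)\ne E(0)$. This makes $I_-$ nonzero. Lengthening the final gap by half a turn reverses the sign of $I_+$. For one of the two lengths, $\int P\ne0$.

*Step 2: perturbation.* Write (5) as $\mathcal J\Psi'=\omega\mathcal M\Psi$, with $\mathcal J(X,P)=(-P,X)$ and $\mathcal M={\rm diag}(\rho,1/E)$. By Floquet theory, this equation has an exponential dichotomy on each half-line at $\omega=1$.

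A first-order operator with such dichotomies is Fredholm from $H^1$ to $L^2$. Its index is the sum of the dimensions of the two decaying solution spaces, minus the size of the system [24, 25]. Hence $\mathcal L=\mathcal J\partial_s-\mathcal M$ has index zero. The same holds with the weight $\exp(c\sqrt{1+s^2})$ for small $c$, because conjugation by this weight is a small bounded perturbation.

In the real weighted spaces, the kernel of $\mathcal L$ is spanned by $\Psi$. By symmetry, its range is $\{f:\int f\cdot\Psi=0\}$. Since $\int\mathcal M\Psi\cdot\Psi>0$, the map
$$
(\omega,\Phi)\mapsto\mathcal J\Phi'-\omega\tilde{\mathcal M}\Phi,\qquad \int(\Phi-\Psi)\cdot\Psi=0,
$$
has an invertible derivative at $(1,\Psi)$ when $\tilde{\mathcal M}=\mathcal M$. The implicit function theorem, with parameter $\tilde{\mathcal M}\in L^\infty$, gives a solution close to $\Psi$ in the weighted $H^1$ norm, at a frequency close to $1$. Both estimates follow. ∎

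*Proof of Theorem 1 (ii).* Write $y_0=(v_0,\sigma_0)$. At least one of the laws $\rho(z)$ and $E(z)$ is nonconstant. The system is symmetric under the exchange $(v,\rho)\leftrightarrow(\sigma,1/E)$. So we may assume that $E$ is nonconstant and that one of the following holds.

* $v_0\not\equiv0$. Then put $w=y_0$.
* $v_0\equiv0$ and $\rho$ is constant. Then put $w=\mathcal Ay_0=(\sigma_0'/\rho,0)$.

In both cases $w$ is deterministic, real and $C^1$. Since $y_0$ vanishes at both ends, there is $x_0\in(0,L)$ with $w_1'(x_0)\ne0$.

For $J\ge1$ let $h_J(x)=h(J(x-x_0))$, with $h$ from Lemma 5. After multiplication by a fixed cutoff equal to one on $[0,L]$, its $H^{\nu+1/2}$ norm is at most $CJ^{\nu+1/2}$, by interpolation between integer orders. Thus (G2) gives
$$
\mathbb P\big(\|g-h_J\|_{L^\infty(0,L)}\le\varepsilon\big)\ge c\exp(-CJ^{2\nu+1}). \tag{15}
$$
On this event, apply Lemma 5 to the profile that equals $g(x_0+s/J)$ when $x_0+s/J\in[0,L]$, and $h(s)$ otherwise. Then
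$$
\psi(x)=(\tilde X,-i\tilde P)\big(J(x-x_0)\big)
$$
satisfies $\mathcal A\psi=i\omega\psi$ with $\omega=J\tilde\omega$. Moreover, $\|\psi\|\le C$ and $|\psi|_\partial\le Ce^{-cJ}$.

By (5) and integration by parts,
$$
\operatorname{Re}\langle w,\psi\rangle=\frac1{\omega J}\Big(w_1'(x_0)\int\tilde P\,ds+o(1)\Big)\qquad(J\to\infty),
$$
uniformly on the event. In the second case, (2) gives $|\langle w,\psi\rangle|=\omega|\langle y_0,\psi\rangle|$. In both cases, therefore, $|\langle y_0,\psi\rangle|\ge cJ^{-3}$ for large $J$. Lemma 2 (a) yields
$$
\|y(t)\|\ge cJ^{-3}-C(2+t)^{p+1/2}e^{-cJ}.
$$
Take $J=C_1\log t$ with large $C_1$. Then $\|y(t)\|\ge cJ^{-3}$ on the event in (15), and the claim follows. ∎

**Corollary 1.**

(a) *Assume (M) and $\nu>1/2$. Almost surely, every strictly dissipative feedback is exponentially stable in the energy norm.*

(b) *Let $\nu>0$, and let the law, $B$ and $y_0$ be as in Theorem 1. Suppose that approximations $y_j(t)$ converge to $S(t)y_0$ in mean square for each $t$. Then no estimate $\mathbb E\|y_j(t)\|^2\le Ce^{-\mu t}$ holds with $C,\mu>0$ independent of $j$.*

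*Proof.* Part (a) follows from (14) and Lemma 1. In (b), such an estimate would pass to the limit and contradict Theorem 1 (ii). ∎

Part (b) is consistent with [2], where the truncation is fixed. It shows that, for these media, exponential estimates must degenerate along every convergent sequence of truncations.

## 4. Rough random media

### 4.1 The exponential covariance kernel

For $\nu=1/2$ the field satisfies $dg=-\kappa g\,dx+\gamma\,dW$. The quadratic variation of $q$ on $[0,L]$ is
$$
\langle q\rangle=\gamma^2\int_0^LQ'(g)^2\,dx>0.
$$

**Theorem 2.** *Assume (M) and $\nu=1/2$. Almost surely, for every $\|B\|\le B_0<1$ and every $\Lambda\ge(1-B_0^2)^{-1/2}$, we have $\|S(t)\|=1$ for all $t$, and*
$$
\lim_{t\to\infty}\frac{\log d(t)}{(\log t)^2}=\lim_{t\to\infty}\frac{\log d_\Lambda(t)}{(\log t)^2}=-\frac1{\langle q\rangle}.
$$

*Proof.* We show that almost surely
$$
\log R^*(\Omega)\sim\log K^*(\Omega)\sim\sqrt{\langle q\rangle\log\Omega}. \tag{16}
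$$
The theorem then follows from (7) with $\log\Omega=(1-\varepsilon)(\log t)^2/\langle q\rangle$, and from Lemma 2 (b) with $\log\Omega=(1+\varepsilon)(\log t)^2/\langle q\rangle$. By monotonicity, it suffices to consider dyadic $\Omega$. By Lemma 1, it suffices to bound $K^*$ from above and $R^*$ from below.

*Step 1: brackets.* Use Prüfer variables with $\bar q=q$. The Stratonovich chain rule replaces (8) by
$$
d\log r=-\cos\varphi\circ dq,\qquad d\varphi=2\omega n\,dx+2\sin\varphi\circ dq .
$$
Put $g^*=1+\max_{[0,L]}|g|$. In Itô form, uniformly in $\omega$,
$$
\begin{gathered}
\log r=M+O(g^*),\qquad dM=-\gamma Q'(g)\cos\varphi\,dW,\\
d\varphi=2\omega n\,dx+O(1)\,dW+O(g^*)\,dx .
\end{gathered} \tag{17}
$$

Let $\varphi,\tilde\varphi$ be phases at frequencies $\omega,\tilde\omega$, both started at a fixed point $x$. Apply Itô's formula to $e^{i(\varphi\pm\tilde\varphi)}Q'(g)^2/N(g)$. The Burkholder–Davis–Gundy inequality gives, for each finite $p$,
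$$
\Big\|\sup_{x'}\Big|\int_x^{x'}Q'(g)^2e^{i(\varphi\pm\tilde\varphi)}\,ds\Big|\Big\|_{L^p(\mathbb P)}\le\frac{C_p}{|\omega\pm\tilde\omega|}.
$$

Set $V(x)=\frac{\gamma^2}2\int_0^xQ'(g)^2\,ds$ and $V=V(L)=\langle q\rangle/2$. Fix a rational $\varepsilon\in(0,1/4)$ and a deterministic family of at most $C\Omega$ frequencies in $[\Omega/2,\Omega]$. By Markov's inequality with large $p$, outside an event of probability $O(1/\Omega)$ we have, for all $x'$,
$$
\big|\langle M\rangle_{x'}-V(x')+V(x)\big|<\Omega^{-\varepsilon/2},\qquad |\langle M,\tilde M\rangle_{x'}|<\Omega^{-\varepsilon/2}. \tag{18}
$$
The first bound holds for every frequency in the family. The second holds for every pair with $|\omega-\tilde\omega|\ge\Omega^\varepsilon$. By the Borel–Cantelli lemma, (18) holds almost surely for all large dyadic $\Omega$.

*Step 2: upper bound.* Divide $[0,L]$ into a fixed number $J$ of equal cells $I_j=[x_j,x_{j+1}]$, and let $\tau_j=\max_{x\in I_j}\log\|T_\omega(x,x_j)\|$. Factoring propagators at the cell boundaries gives
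$$
\log K(\omega)\le\sum_j\tau_j+3\max_j\tau_j=\max_i\sum_jw_{ij}\tau_j,\qquad w_{ij}=1+3\cdot\mathbf 1_{i=j}.
$$

Let $\theta=\mu\sqrt{\log\Omega}$ with rational $\mu>0$. Let $\zeta_{ij}$ be the maximum of
$$
\theta w_{ij}M-\tfrac12\theta^2w_{ij}^2\langle M\rangle
$$
over $I_j$ and over the two initial phases at $x_j$. The maximal inequality for exponential martingales shows that, conditionally on the past at $x_j$, $\zeta_{ij}$ exceeds $s$ with probability at most $2e^{-s}$. Successive conditioning yields
$$
\mathbb E\exp\Big((1-\varepsilon)\sum_j\zeta_{ij}\Big)\le(2/\varepsilon)^J.
$$

We have $(1-\varepsilon)(1+3\varepsilon)>1$. Hence, almost surely for large dyadic $\Omega$, the bound $\sum_j\zeta_{ij}\le(1+3\varepsilon)\log\Omega$ holds for all $i$ and all $\omega$ in the set $\mathcal N$ of Lemma 3. Also,
$$
\sum_jw_{ij}^2\big(V(x_{j+1})-V(x_j)\big)\le V+C/J.
$$
Now use (17) and (18), and apply Lemma 3 to the tensor product of the two propagators in the definition of $K$. This gives
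$$
\limsup_{\Omega\to\infty}\frac{\log K^*(\Omega)}{\sqrt{\log\Omega}}\le\frac{1+3\varepsilon}\mu+\frac\mu2\Big(V+\frac CJ\Big).
$$
The infimum over the countably many parameters is $\sqrt{2V}=\sqrt{\langle q\rangle}$.

*Step 3: lower bound.* We find a solution that grows up to an interior point and then decays. Fix rationals $x_0\in(0,L)$ and $V_0>0$. Define $\mu$ by $\mu^2V_0/2=1-3\varepsilon$, and put $\theta=\mu\sqrt{\log\Omega}$ and $\varepsilon'=\varepsilon/\mu^2$.

Choose $J_\Omega\asymp\Omega^{1-\varepsilon}$ frequencies in $[\Omega/2,\Omega]$ with spacing $\Omega^\varepsilon$. Start each solution at $x=0$ with $(r,\varphi)=(1,0)$, and let $M_j$ be its martingale. Define
$$
M_j^\sharp(x)=\int_0^x\operatorname{sgn}(x_0-s)\,dM_j(s).
$$
Stop all processes as soon as $V(x)$ reaches $V_0$ or one of the inequalities (18) fails. Let $\mathcal E_j$ be the terminal value of $\exp(\theta M_j^\sharp-\frac12\theta^2\langle M_j\rangle)$. Then
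$$
\mathbb E\mathcal E_j=1,\qquad \mathbb E[\mathcal E_i\mathcal E_j]\le\exp(\theta^2\Omega^{-\varepsilon/2})\quad(i\ne j).
$$

Consider the event $G_j=\{\sup|M_j^\sharp-\theta\langle M_j\rangle|\le\varepsilon'\theta\}$. By Girsanov's theorem and (G3), $\mathbb E[\mathcal E_j\mathbf 1_{G_j}]\ge1-2\Omega^{-c}$, where $c$ depends on the fixed parameters. On $G_j$ we have $\mathcal E_j\le C\Omega^{1-2\varepsilon}$. Therefore $\Sigma=J_\Omega^{-1}\sum_j\mathcal E_j\mathbf 1_{G_j}$ satisfies
$$
\mathbb E\Sigma\ge1-O(\Omega^{-c}),\qquad \mathbb E\Sigma^2\le1+O(\Omega^{-c}).
$$
By the Cauchy–Schwarz inequality, $\mathbb P(\Sigma=0)=O(\Omega^{-c})$. So almost surely some $G_j$ occurs for every large dyadic $\Omega$. This holds simultaneously for all rational parameters.

Given a realization, choose $V_0>V$ and $x_0$ with $|V(x_0)-V/2|\le\varepsilon'$. For large $\Omega$ no stopping occurs. On $G_j$, we then have $|M_j^\sharp(x)-\theta V(x)|\le\varepsilon'\theta+1$ for all $x$. Furthermore, $M_j=M_j^\sharp$ on $[0,x_0]$, and $M_j(L)=2M_j^\sharp(x_0)-M_j^\sharp(L)$. By (17),
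$$
r(0)=1,\qquad \log r(L)\le C\varepsilon'\theta+Cg^*,\qquad \log r(x)\ge\theta(V/2-C\varepsilon')-Cg^*
$$
for $x\in[x_0-\varepsilon',x_0]\cap[0,L]$. Lemma 2 (c) gives
$$
\liminf_{\Omega\to\infty}\frac{\log R^*(\Omega)}{\sqrt{\log\Omega}}\ge\mu(V-C\varepsilon').
$$
As $\varepsilon\to0$ and $V_0\downarrow V$, the right-hand side tends to $\sqrt{2V}$. This proves (16). ∎

### 4.2 Smoothness below one half

**Theorem 3.** *Assume (M) and $0<\nu<1/2$. Almost surely, for every $\|B\|\le B_0<1$ and every $\Lambda\ge(1-B_0^2)^{-1/2}$, we have $\|S(t)\|=1$ for all $t$, and*
$$
c(\log t)^{-1/(1-2\nu)}\le d_\Lambda(t)\le d(t)\le C(\log t)^{-1/(1-2\nu)}
$$
*for large $t$, with random constants. Under (S) and with deterministic $B_0$, also $\mathbb E[d(t)^2]\asymp(\log t)^{-2/(1-2\nu)}$.*

Here the drift in (10) dominates the martingale. Its average is a local version of the classical weak-disorder Lyapunov exponent [13]:
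$$
\lambda(z)=\tfrac12\gamma^2Q'(z)^2\big(2N(z)\big)^{1-2\nu}>0.
$$

**Lemma 6.** *Assume (S) and $\nu<1/2$. Fix $x<x'$ and $\varepsilon>0$. For large $\omega$,*
$$
\mathbb P\Big(\Big|\omega^{2\nu-1}\log\|T_\omega(x',x)\|-\int_x^{x'}\lambda(g)\,ds\Big|>\varepsilon\Big)\le\exp(-c_\varepsilon\omega^{1-2\nu}).
$$

*Proof.* We may take $\varepsilon<1$. By (12), (G1) and (G3), the terms $M$ and $U$ in (10) are at most $\varepsilon\omega^{1-2\nu}$ outside an event of the required probability. It remains to average $D$.

*Step 1: the mean.* By (11),
$$
D=D_0(\varphi,\bar g,Z)+O\big(|Z|^2\min(1,|\eta|)\big),
$$
where
$$
D_0(\varphi,z,Z)=|b|^2\eta\operatorname{Re}Y+\operatorname{Re}\Big\{e^{i\varphi}\eta\big(b_2\eta+(b'+2iN'b)Y+bN'\partial_mY\big)-e^{2i\varphi}b^2\eta Y\Big\}.
$$
The coefficients are evaluated at $z$, and $Y$ is evaluated at $m=N(z)$. This is a quadratic form in $Z\in\mathcal H$, bounded and Lipschitz continuous in $(\varphi,z)$.

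Since $\mathbb E|Y|^2$ does not depend on $x$, equation (9) gives $2\,\mathbb E[\eta\operatorname{Re}Y]=\omega|\hat k_\eta(2\omega m)|^2$. Put $\delta=\omega^{-\nu}$. For fixed $z$ and $\xi=2\omega N(z)$, the first term of $D_0$ therefore has the mean
$$
\bar D(z)=\frac{Q'(z)^2|\xi\hat k(\xi)|^2}{2\omega}=\delta^2\big(\lambda(z)+o(1)\big),
$$
uniformly in $z$.

*Step 2: frozen coefficients.* Divide $[x,x']$ into equal cells $I_j=[x_j,x_j+\ell]$, with $\ell=J/\omega$ and $J\asymp\omega^{\nu/4}$. For an $\mathcal H$-valued function $\zeta$ define
$$
\Delta_j(\zeta)=\sup_{\varphi,z}\Big|\int_{I_j}D_0\big(\varphi+2\omega N(z)(s-x_j),z,\zeta(s)\big)\,ds-\ell\bar D(z)\Big|.
$$
We claim that
$$
\mathbb E\Delta_j(Z)\le C\ell\delta^2J^{-1/4}. \tag{19}
$$
The integral is the real part of a combination, with bounded coefficients, of the values at $m=N(z)$ of
$$
F(m)=\int_{I_j}e^{2il\omega m(s-x_j)}\eta(s)\tilde Y(s,m)\,ds,\qquad l\in\{0,1,2\},\quad \tilde Y\in\{\eta,Y,\partial_mY\}.
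$$
The term with $l=0$ contributes the mean $\ell\bar D(z)$. For $l\ne0$, stationarity gives $|\mathbb EF|\le C\ell\delta^2/J$.

Let $F_0=F-\mathbb EF$. Wick's formula and (Z3) bound the $L^2(\mathbb P)$ norms of $F_0(m)$ and $F_0'(m)$ by $C\ell\delta^2J^{-1/2}$ and $C\ell\delta^2J^{1/2}$, respectively. Both variables lie in the second Wiener chaos, so the same bounds hold in $L^4(\mathbb P)$. Consequently,
$$
\mathbb E\sup_m|F_0|^4\le C\int_{n_0}^{n_1}\mathbb E\big(|F_0|^4+|F_0|^3|F_0'|\big)\,dm\le C(\ell\delta^2)^4/J.
$$
This proves (19).

*Step 3: concentration.* By (19) and (Z1), with probability at least $1/2$ the process $Z$ belongs to
$$
\mathcal G=\Big\{\zeta:\ \|\zeta\|_{L^4}\le C\delta,\quad \sum_j\Delta_j(\zeta)\le C\delta^2J^{-1/4}\Big\}.
$$
By (G1) and (Z2), outside an event of probability $e^{-c\varepsilon^2\omega}$ we have $Z=\zeta+\tilde\zeta$ with $\zeta\in\mathcal G$ and $\|\tilde\zeta\|_{L^2}\le\varepsilon\delta$. Since $D_0$ is a bounded quadratic form, $\sum_j\Delta_j(Z)\le C\varepsilon\delta^2$ for large $\omega$.

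Finally, we estimate the error made by freezing the coefficients. For $s\in I_j$ put
$$
e(s)=|\eta(s)|+\frac{J^2}{\ell}\int_{I_j}|\eta|.
$$
From $\bar g'=\omega\eta$ and (11),
$$
|\bar g(s)-\bar g(x_j)|+\big|\varphi(s)-\varphi(x_j)-2\omega m(x_j)(s-x_j)\big|\le Ce(s).
$$
Moreover, $\|e\|_{L^2}\le CJ^2\delta=o(1)$. The freezing error and the remainder $D-D_0$ together contribute at most
$$
C\int|Z|^2\min(1,e)\,ds\le C\|\tilde\zeta\|_{L^2}^2+C\|\zeta\|_{L^4}^2\|e\|_{L^2}\le C\varepsilon\delta^2 .
$$
Since $\lambda$ is Lipschitz and $|g(s)-\bar g(x_j)|\le Ce(s)$, we conclude that
$$
\Big|\int_x^{x'}D\,ds-\delta^2\int_x^{x'}\lambda(g)\,ds\Big|\le C\varepsilon\delta^2 .
$$
Insert this into (10) for both initial phases, and rename $\varepsilon$. ∎

*Proof of Theorem 3. Upper bounds.* Sum Lemma 4 over the dyadic intervals below $\Omega$, with $a=\Omega^{1-2\nu}$ in each. This gives
$$
\mathbb P\big(\log K^*(\Omega)>C\Omega^{1-2\nu}\big)\le C\Omega^3\exp(-c\Omega^{1-2\nu}).
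$$
Choose $C\Omega^{1-2\nu}=\frac12\log t$ in (7). The mean square upper bound follows directly, and the almost sure one follows with the Borel–Cantelli lemma.

*Lower bounds.* By Lemma 2 (b) and Fatou's lemma, it suffices to show that almost surely
$$
\log R^*(\Omega)\ge c\,\Omega^{1-2\nu} \tag{20}
$$
for large $\Omega$. In the rest of this proof, $c$ may be random.

Let $x_0=L/2$. Call $\omega$ *exceptional* if the event in Lemma 6 occurs at $|\omega|$ for one of the intervals $[0,x_0]$, $[x_0,L]$, $[0,L]$. By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, almost surely
$$
\big|\{\omega\text{ exceptional}:|\omega|\ge\Omega\}\big|\le\exp(-c\Omega^{1-2\nu}) \tag{21}
$$
for large $\Omega$. This holds for every rational $\varepsilon$, with $c$ depending on $\varepsilon$. Choose $3\varepsilon$ smaller than the integral of $\lambda(g)$ over each half of $[0,L]$.

Put $T_1=T_\omega(x_0,0)$ and $T_2=T_\omega(L,x_0)$. For every $z\in\mathbb C^2$,
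$$
\|T_2T_1\|\,|z|\le\|T_1\|\,|T_2z|+\|T_2\|\,|T_1^{-1}z|.
$$
To see this, choose unit vectors $e_1,e_2$ with $|\det(T_2T_1e_1,e_2)|=\|T_2T_1\|$. Then apply the identity $\det(z_1,z_2)z=\det(z,z_2)z_1+\det(z_1,z)z_2$ to $z_1=T_1e_1$ and $z_2=T_2^{-1}e_2$.

It follows that, at a nonexceptional frequency, every solution of $\mathcal A\psi=i\omega\psi$ satisfies
$$
|\psi(x_0)|\le C\exp(-\varepsilon|\omega|^{1-2\nu})\,|\psi|_\partial . \tag{22}
$$
We now show that energy placed near $x_0$ must escape through the exceptional frequencies.

Choose $w=(w_1,0)$ supported in $[x_0,x_0+1/\Omega]$, with $\|w\|=1$, $\int\rho w_1=0$ and $\|Aw\|\le C\Omega$. Then $w=A\tilde w$ for $\tilde w=(0,\int_0^x\rho w_1)$, and $\|\tilde w\|\le C/\Omega$. Both $w$ and $\tilde w$ vanish at the boundary.

By (7), $S(t)\to0$ strongly. Hence (3) and Plancherel's theorem give
$$
\int_{\mathbb R}|(R(\omega)f)_{\rm out}|^2\,d\omega\asymp\|f\|^2
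$$
for every $f$. Put $F(\omega)=(R(\omega)w)_{\rm out}$, and take $f=w$, $Aw$ and $\tilde w$. We obtain
$$
\int|F|^2\ge c,\qquad \int\omega^2|F|^2\le C\Omega^2,\qquad \int\omega^{-2}|F|^2\le C\Omega^{-2}.
$$
So a band $\Omega/C\le|\omega|\le C\Omega$ contributes at least a positive constant to $\int|F|^2$.

Let $\omega$ be a nonexceptional frequency in this band. By (2), solutions of $\mathcal A\psi=i\omega\psi$ satisfy $|\psi_{\rm in}|=|\psi_{\rm out}|$. In particular, $\psi\mapsto\psi_{\rm out}$ is bijective, and we may choose $\psi_{\rm out}=F(\omega)$. Apply (2) to $R(\omega)w$ and $\psi$, and use (6) on the support of $w$:
$$
(1-B_0)|F(\omega)|^2\le|\langle w,\psi\rangle|\le C|\psi(x_0)|.
$$
With (22), this gives $|F(\omega)|\le C\exp(-c\Omega^{1-2\nu})$.

Thus the nonexceptional frequencies in the band contribute $o(1)$. By (21), some frequency in the band satisfies $|F(\omega)|^2\ge\exp(c\Omega^{1-2\nu})$. Finally, (4) gives $|F(\omega)|^2\le C\|R(\omega)\|$, which proves (20). ∎

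## 5. An elastic bar with uncertain stiffness

Consider the model of [2, Sec. 5] with $\rho=1$, no plastic strain and a random modulus $E$. We apply the control rule
$$
v(t,0)=k_0\,\sigma(t,0),\qquad v(t,L)=-k_1\,\sigma(t,L),\qquad k_0,k_1>0,
$$
which uses no information on the realization. In Riemann coordinates, $B$ is antidiagonal with entries
$$
\frac{1-k_0\sqrt{E(0)}}{1+k_0\sqrt{E(0)}}\qquad\text{and}\qquad\frac{1-k_1\sqrt{E(L)}}{1+k_1\sqrt{E(L)}}.
$$
So the feedback is strictly dissipative.

**Bounded modulus.** The law $E=E_0(1+\delta\tanh g)$ with $0<\delta<1$ satisfies (S), and $\|B\|$ is bounded away from one. For $\nu=3/2$, the realizations are $C^1$ and almost surely exponentially stable. Nevertheless, for the initial states of Theorem 1,
$$
\mathbb E\|y(t)\|^2=\exp\big(-\Theta((\log t)^4)\big).
$$
This holds however small $\delta$ is and for all gains $k_0,k_1$.

**Log-normal modulus.** Let $E=E_0e^{g}$, where $g$ has the covariance $\sigma_g^2\exp(-|x-x'|/\ell_c)$. Then $Q'=1/4$ and $\gamma^2=2\sigma_g^2/\ell_c$, so $\langle q\rangle=\sigma_g^2L/(8\ell_c)$. Theorem 2 gives, almost surely,
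$$
d(t)=\exp\Big(-\Big(\frac{8\ell_c}{\sigma_g^2L}+o(1)\Big)(\log t)^2\Big).
$$
The constant depends only on the variance, the correlation length and the length of the bar. Neither the gains nor any other control with a fixed energy budget can improve it.

## 6. Summary

We have determined the decay of boundary-controlled elastic waves in Matérn random media. For saturating laws and $\nu\ge1/2$, the mean square decays like $\exp(-\Theta((\log t)^{2\nu+1}))$. This order is attained by rare realizations that form a resonator with about $\log t$ layers. For $\nu\le1/2$, almost every realization traps high frequencies. The worst-case decay of $H^1$ data is then log-normal with an explicit constant at $\nu=1/2$, and logarithmic below it.

The results concern a single arc without a source term. The constant is identified in Theorem 2, whereas Theorems 1 and 3 give sharp exponents without matching constants.
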